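# A Reflected Relaxed CQ Algorithm with Square-Root Dimension Dependence for Elastic Net Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed CQ algorithms for the elastic net replace the constraint by one subgradient half-space per iteration. We ask how their iteration count must grow with the number $L$ of predictors. Under a Slater condition on the data constraint, with the other problem constants fixed, the classical estimate is $O(L\log(1/\varepsilon))$. We prove that reflecting in the same half-space, and giving the data step a weight of order $L^{-1/2}$, reduces it to $O(\sqrt L\log(1/\varepsilon))$. The method needs no inertia, restart, line search or operator norm, and an anchored version converges to the minimum-norm solution. We also give an example on which, for subgradients with the convention $\operatorname{sgn}0=1$, a recent inertial algorithm of Hung needs at least order $L$ iterations. On the same example, every method with bounded iterates that uses one such half-space per step needs at least order $\sqrt L$.

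*Key words and phrases:* Split Feasibility Problem; Elastic Net; Subgradient Projection; Reflection; Iteration Complexity

*2020 Mathematics Subject Classification:* 47J25, 65K10, 90C25, 90C60

## 1. Introduction

Let $\mathcal F\in\mathbb R^{K\times L}$ be a nonzero matrix, and let $y\in\mathbb R^K$, $t>0$, $\varphi\ge0$ and $\lambda\in[0,1)$. Put $a=1-\lambda$, $b=\lambda$ and

$$g(x)=a\|x\|_1+b\|x\|^2-t,\qquad h(z)=\|z-y\|^2-\varphi,$$

where $\|\cdot\|$ is the Euclidean norm. With $\mathcal C=\{g\le0\}$ and $\mathcal Q=\{h\le0\}$, we consider the *Split Feasibility Problem* (SFP)

$$\text{find } u\in\mathcal C\text{ such that }\mathcal Fu\in\mathcal Q, \tag{1.1}$$

and write $\Omega$ for its solution set. This is the problem of Censor and Elfving [3] for the elastic net [20]. The case $\lambda=0$ is the lasso.

Byrne's CQ algorithm [2] solves (1.1) by projecting onto $\mathcal C$ and $\mathcal Q$. Yang [17] replaced these sets by the half-spaces $\mathcal C^k$ and $\mathcal Q^k$, called *cuts* below, obtained by linearizing $g$ at $x^k$ and $h$ at $\mathcal Fx^k$:

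$$x^{k+1}=P_{\mathcal C^k}\big(x^k-\gamma_k\nabla f_k(x^k)\big),\qquad f_k(x)=\tfrac12\|(I-P_{\mathcal Q^k})\mathcal Fx\|^2. \tag{1.2}$$

Here $\gamma_k=\gamma\in(0,2/\|\mathcal F\|^2)$. López et al. [12] dispensed with $\|\mathcal F\|$ by taking

$$\gamma_k=\rho_kf_k(x^k)/\|\nabla f_k(x^k)\|^2,\qquad \rho_k\in(0,4). \tag{1.3}$$

Recently, Hung [11] added alternated inertia, a conjugate-gradient-type direction and anchoring at the origin. He analyzed the method in Hilbert spaces and proposed it for high-dimensional instances of (1.1).

The Hilbert space theory assumes that $\partial g$ is bounded on bounded sets. The elastic net does not satisfy this uniformly in $L$: at a point without zero coordinates, its subgradient has norm at least $a\sqrt L$. This leads to the following question.

> *How does the number of iterations grow with $L$, and can this growth be reduced without changing the cuts?*

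To describe the known estimates, let $\xi(x)\in\partial g(x)$ be the subgradient in use, and put

$$\varrho(x)=\frac{g(x)_+}{\|\xi(x)\|},\qquad \Delta(x)=\frac{\operatorname{dist}(\mathcal Fx,\mathcal Q)}{\|\mathcal F\|}.$$

Thus $\varrho(x)$ is the distance from $x$ to its cut. Suppose that, for some $\chi\ge\omega\ge1$,

$$\operatorname{dist}(x,\Omega)\le\chi\varrho(x)+\omega\Delta(x)\quad\text{for all }x\in\mathbb R^L. \tag{1.4}$$

Polyak's argument [15] then gives relative accuracy $\varepsilon$ in $O(\chi^2\log(1/\varepsilon))$ subgradient projection steps. Rates for the relaxed CQ algorithm under error bounds were established by Zhang et al. [19]. Under a Slater condition, (1.4) holds with $\chi=2\omega\sqrt L$, where $\omega$ has no explicit dependence on $L$ (Lemma 2.3). The resulting estimate is linear in $L$, a drawback of Euclidean subgradient methods emphasized by Ding and Wang [7].

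Multiplying the projection step by $\mu\in(0,2)$ multiplies the decrease guaranteed by this argument by $\mu(2-\mu)$, which suggests that $\mu=1$ is best. We show that for the elastic net $\mu$ should instead be close to $2$. We study the iteration

$$x^{k+1}=(1-\kappa)\big(2P_{\mathcal C^k}x^k-x^k\big)+\kappa(1-\alpha_k)P_{\mathcal F^{-1}(\mathcal Q^k)}x^k \tag{1.5}$$

with a small weight $\kappa$. Throughout, subgradients are chosen with $\operatorname{sgn}0=1$. Our results are as follows.

- Under (1.4), iteration (1.5) with $\alpha_k=0$ and $\kappa\asymp\omega/\chi$ needs $O(\chi\omega\log(1/\varepsilon))$ steps. The dependence on $\chi$ is therefore linear instead of quadratic.
- The choice $\kappa=1/(8+\sqrt L)$ requires no knowledge of the data. It gives $O(\omega^2\sqrt L\log(1/\varepsilon))$ steps under the Slater condition, and a residual estimate of order $\sqrt L$ whenever $\Omega\ne\emptyset$.
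- With anchoring, the iterates converge to the minimum-norm solution. Under the Slater condition, the squared error is $O(\omega^2\sqrt L/k)$.
- On an explicit family with $\omega$ independent of $L$, both (1.2) and the algorithm of [11] need at least order $L$ steps. Every method with bounded iterates that uses one cut per step, in the sense of (4.3), needs at least order $\sqrt L$.

Averaged reflections go back to Cimmino [5], reflections in violated inequalities to Motzkin and Schoenberg [14], and anchoring to Halpern [10]. Quadratic gains from over-relaxation are known for linear systems (Young [18]) and for projections onto two subspaces (Fält and Giselsson [9]). Those proofs are spectral, whereas the map in (1.5) is discontinuous. Davis and Jiang [6] exploit the sign reversal of subgradients across a kink in a different way, by combining several subgradients. To our knowledge, neither the acceleration of (1.5) nor the inequality behind it (Lemma 3.1) has been observed before.

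Our comparisons concern single Euclidean cuts. Exact projections onto $\mathcal C$ [8, 13], mirror descent [7] and bundles of cuts [4] use other operations, and our lower bounds do not apply to them.

Section 2 collects the properties of the cuts. Section 3 states the algorithm and proves its rates. Section 4 contains the example and the lower bounds, and Section 5 gives concluding remarks.

## 2. Preliminaries

We write $c_+=\max\{c,0\}$. For $x,z\in\mathbb R^L$ and $\tau\in\mathbb R$,

$$\|(1-\tau)x+\tau z\|^2=(1-\tau)\|x\|^2+\tau\|z\|^2-\tau(1-\tau)\|x-z\|^2. \tag{2.1}$$

**Lemma 2.1** ([1]). *Let $\mathcal D$ be closed and convex, $u\in\mathcal D$, $\mu\in[0,2]$ and $q=x-P_{\mathcal D}x$. Then*

$$\langle q,x-u\rangle\ge\|q\|^2,\qquad \|x-\mu q-u\|^2\le\|x-u\|^2-\mu(2-\mu)\|q\|^2.$$

We first describe the data cut. Assume $\Omega\neq\emptyset$ and put

$$\mathcal H(x)=\{p\mid h(\mathcal Fx)+2\langle\mathcal Fx-y,\mathcal F(p-x)\rangle\le0\}.$$

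This set contains $\Omega$. It is either $\mathbb R^L$ or a half-space with normal in $\operatorname{ran}\mathcal F^*$, and $\mathcal H^k:=\mathcal H(x^k)=\mathcal F^{-1}(\mathcal Q^k)$. The projection formula for half-spaces gives

$$\frac{f_k(p)}{\|\nabla f_k(p)\|^2}\nabla f_k(p)=\tfrac12(I-P_{\mathcal H^k})p, \tag{2.2}$$

where the left side is read as $0$ if $\nabla f_k(p)=0$. If $\nu=\|\mathcal Fx-y\|>\sqrt\varphi$, then $\operatorname{dist}(x,\mathcal H(x))\ge(\nu^2-\varphi)/(2\|\mathcal F\|\nu)$. Hence, for all $x$,

$$\Delta(x)\le2\operatorname{dist}(x,\mathcal H(x)). \tag{2.3}$$

We turn to the elastic net cut. With $\operatorname{sgn}$ applied coordinatewise and $\operatorname{sgn}0=1$, let

$$\xi(x)=a\operatorname{sgn}x+2bx,\qquad \ell_x(p)=g(x)+\langle\xi(x),p-x\rangle,\qquad \mathcal C(x)=\{\ell_x\le0\},$$

and $\mathcal C^k=\mathcal C(x^k)$. Put $m=\sqrt{a^2L+4bt}$. Then

$$g(p)\ge\ell_x(p)+b\|p-x\|^2,\qquad \|\xi(x)\|^2=\sum_i(a+2b|x_i|)^2=m^2+4bg(x). \tag{2.4}$$

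Define

$$s(x)=\frac{g(x)_+}{\|\xi(x)\|^2},\qquad r(x)=2P_{\mathcal C(x)}x-x=x-2s(x)\xi(x).$$

Finally, let $\psi(x)\ge0$ be the solution of

$$m\psi(x)+b\psi(x)^2=g(x)_+.$$

The function $\psi$ serves as a Lipschitz substitute for $\varrho$.

**Lemma 2.2.** *For all $x,p\in\mathbb R^L$, the following statements hold:*

(i) *$\psi$ is $1$-Lipschitz, and $\varrho(x)\le\psi(x)\le2\varrho(x)$;*

(ii) *$4bs(x)<1$, $\;g(x)_+=m^2s(x)+4b\varrho(x)^2$, and $m\,(s(p)-s(x))\le(\psi(p)-\psi(x))_+$;*

(iii) *if $x\notin\mathcal C$, then $\ell_x(p)\le\|\xi(x)\|\psi(p)$;*

(iv) *$\operatorname{dist}(x,\mathcal C)\le\sqrt L\,\psi(x)$.*

*Proof.* On $\mathcal C$, the functions $\varrho$, $s$ and $\psi$ vanish. Outside $\mathcal C$, (2.4) gives $\|\xi\|=m+2b\psi$.

(i) The inequalities follow from $\varrho=\psi(m+b\psi)/(m+2b\psi)$. If $b>0$, then $\psi=(\|\xi\|-m)_+/(2b)$, and $\|\xi(\cdot)\|$ is $2b$-Lipschitz by the sum in (2.4). If $b=0$, then $\psi=g_+/(a\sqrt L)$, which is also $1$-Lipschitz.

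(ii) The first two claims follow from $s=g_+/(m^2+4bg_+)$ and $sg_+=\varrho^2$. Moreover, $s=(m\psi+b\psi^2)/(m+2b\psi)^2$. Its derivative with respect to $\psi$ is $m^2/(m+2b\psi)^3\in(0,1/m]$, which gives the third claim.

(iii) We may assume that $\delta:=\ell_x(p)/\|\xi(x)\|>0$. Since $\|p-x\|\ge|\delta-\varrho(x)|$, (2.4) and (i) give

$$g(p)\ge\|\xi(x)\|\delta+b(\delta-\varrho(x))^2\ge\big(\|\xi(x)\|-2b\varrho(x)\big)\delta+b\delta^2\ge m\delta+b\delta^2.$$

Thus $\psi(p)\ge\delta$.

(iv) Let $x\notin\mathcal C$, $u=P_{\mathcal C}x$ and $\delta=\|x-u\|$. Then $g(u)=0$, so $u\ne0$. Since $g(0)<0$, the vector $x-u$ is a positive multiple of some $\zeta\in\partial g(u)$. We have

$$\|\zeta\|^2\ge\sum_{u_i\ne0}(a+2b|u_i|)^2\ge a^2+4bt\ge m^2/L.$$

By strong convexity, $g(x)\ge\|\zeta\|\delta+b\delta^2\ge m(\delta/\sqrt L)+b(\delta/\sqrt L)^2$. Thus $\psi(x)\ge\delta/\sqrt L$. ■

The next lemma uses Robinson's convex combination argument [16].

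**Lemma 2.3.** *Suppose that some $\hat x\in\mathcal C$ satisfies the Slater condition $\sigma_0:=\sqrt\varphi-\|\mathcal F\hat x-y\|>0$. Then (1.4) holds with*

$$\omega=1+\frac{2t\|\mathcal F\|}{a\sigma_0},\qquad \chi=2\omega\sqrt L.$$

*Proof.* Let $x'=P_{\mathcal C}x$ and $\nu=\operatorname{dist}(\mathcal Fx',\mathcal Q)$, so that $\nu\le\|\mathcal F\|(\Delta(x)+\|x-x'\|)$. For $\tau=\nu/(\nu+\sigma_0)$, convexity gives $(1-\tau)x'+\tau\hat x\in\Omega$. The diameter of $\mathcal C$ is at most $2t/a$, so

$$\operatorname{dist}(x,\Omega)\le\|x-x'\|+\frac{2t\nu}{a\sigma_0}\le\omega\big(\operatorname{dist}(x,\mathcal C)+\Delta(x)\big).$$

Now apply Lemma 2.2(i) and (iv). ■

## 3. Main Result

We work under the following hypotheses.

**Assumptions.**

(A1) The sets $\mathcal C$ and $\mathcal Q$ are those of (1.1), and the cuts are those of Section 2.

(A2) $\Omega\neq\emptyset$.

The parameters satisfy:

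(C1) $\Lambda\ge1$ and $\kappa=1/(8+\Lambda)$.

(C2) $\{\alpha_k\}\subset[0,1/4]$.

**Algorithm 3.1.**

**Initialization:** Choose $\Lambda$ and $\{\alpha_k\}$ according to (C1)–(C2), and choose $x^0\in\mathbb R^L$.

**Iterative Step:** For $k\ge0$, perform:

*Step 1.* Reflect in the elastic net cut: $r^k:=r(x^k)$.

*Step 2.* Project onto the data cut and shrink: $z^k:=(1-\alpha_k)P_{\mathcal H^k}x^k$.

*Step 3.* Set $x^{k+1}:=(1-\kappa)r^k+\kappa z^k$.

By (2.2), the projection in Step 2 is the self-adaptive step (1.3) with $\rho_k=2$. An iteration therefore has the same cost as one of (1.2), up to $O(L)$ operations.

The key fact is that a reflection either ends near $\mathcal C$, on the scale of the next cut, or makes the next cut deeper. The constants in this statement do not depend on $L$, $t$ or $\lambda$.

**Lemma 3.1.** *Let $x\in\mathbb R^L$ and $r=r(x)$. There is a point $p$ such that*

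$$\|r-p\|\le4\psi(r),\qquad \psi(p)\le\tfrac12\big(\psi(r)-\psi(x)\big)_+.$$

*Proof.* If $r\in\mathcal C$, take $p=r$. Suppose that $g(r)>0$. Then $x\notin\mathcal C$, and $s:=s(x)>0$.

Write $r=r^\circ+e$, where $e$ consists of the coordinates with $r_i\operatorname{sgn}x_i<0$ and $r^\circ$ consists of the others. By Lemma 2.2(ii),

$$r_i\operatorname{sgn}x_i=(1-4bs)|x_i|-2as\ge-2as.$$

Hence $|e_i|\le2as$ for all $i$, and

$$\|e\|^2\le2as\|e\|_1. \tag{3.1}$$

We have $\|r\|_1-\langle\operatorname{sgn}x,r\rangle=2\|e\|_1$ and $\ell_x(r)=-g(x)$. Therefore

$$g(r)-2a\|e\|_1=\ell_x(r)+b\|r-x\|^2=-g(x)+4b\varrho(x)^2=-m^2s.$$

Since $r^\circ$ and $e$ have disjoint supports, we obtain

$$2a\|e\|_1=g(r)+m^2s,\qquad g(r)-g(r^\circ)\ge a\|e\|_1. \tag{3.2}$$

*Case 1: $g(r^\circ)\le0$.* Put $p=r-\tau e$ with $\tau=g(r)/(g(r)-g(r^\circ))\in(0,1]$. By convexity $g(p)\le0$, so $\psi(p)=0$. From (3.1), (3.2) and $4bs<1$,

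$$\|r-p\|^2\le\frac{g(r)^2}{a^2\|e\|_1^2}\,2as\|e\|_1=\frac{4s\,g(r)^2}{g(r)+m^2s}\le\frac{4g(r)^2}{4bg(r)+m^2}=4\varrho(r)^2.$$

Thus $\|r-p\|\le2\psi(r)$.

*Case 2: $g(r^\circ)>0$.* By (3.2),

$$0<2g(r^\circ)\le g(r)-m^2s. \tag{3.3}$$

Hence $m^2s<g(r)$. Together with $4bs<1$, this gives $s\,(m^2+4bg(r))\le2g(r)$, that is, $s\le2s(r)$. By (3.1) and (3.2),

$$\|e\|^2\le s\,(g(r)+m^2s)\le2s\,g(r)\le4s(r)g(r)=4\varrho(r)^2.$$

Furthermore, (3.3) and Lemma 2.2(i)–(ii) give

$$2g(r^\circ)\le m^2(s(r)-s)+4b\varrho(r)^2\le m\big(\psi(r)-\psi(x)\big)_++4b\psi(r)^2. \tag{3.4}$$

Let $\tau=\sqrt2\,\psi(r)$ and $p=(1-\tau/\|r^\circ\|)_+\,r^\circ$. Then

$$\|r-p\|\le\|e\|+\tau\le(2+\sqrt2)\psi(r).$$

If $p=0$, then $\psi(p)=0$. Otherwise $\|p\|_1\le\|r^\circ\|_1$ and $\|p\|^2\le\|r^\circ\|^2-\tau^2$, so (3.4) yields

$$g(p)\le g(r^\circ)-2b\psi(r)^2\le\tfrac m2\big(\psi(r)-\psi(x)\big)_+.$$

The claim follows from $m\psi(p)\le g(p)_+$. ■

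To use this lemma, define

$$D(x)=\min_{p\in\mathbb R^L}\big(\|x-p\|^2+\Lambda^2\psi(p)^2\big)^{1/2},\qquad W(x)=\big(D(x)-4\psi(x)\big)_+.$$

The minimum is attained by coercivity. The function $D$ is $1$-Lipschitz and vanishes exactly on $\mathcal C$. Hence $W$ is $5$-Lipschitz, and $0\le W\le D\le\operatorname{dist}(\cdot,\mathcal C)$. One may regard $W$ as the infeasibility that the current cut fails to detect.

**Lemma 3.2.** *Under* (C1), *every $x\in\mathbb R^L$ satisfies*

$$W(r(x))\le(1-8\kappa)W(x)+2\kappa\varrho(x).$$

*Proof.* Write $r=r(x)$. We may assume that $W(r)>0$, so that $x\notin\mathcal C$. Let $p$ attain the minimum defining $D(x)$. Expanding the square and using Lemma 2.2(iii), we get

$$\|r-p\|^2=\|x-p\|^2+4s(x)\ell_x(p)\le\|x-p\|^2+4\varrho(x)\psi(p).$$

Since $\psi(p)\le D(x)/\Lambda$, it follows that $D(r)^2\le D(x)^2+4\varrho(x)D(x)/\Lambda$. Hence

$$D(r)\le D(x)+2\varrho(x)/\Lambda. \tag{3.5}$$

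On the other hand, the point provided by Lemma 3.1 shows that

$$D(r)\le4\psi(r)+\tfrac\Lambda2\big(\psi(r)-\psi(x)\big)_+.$$

As $W(r)>0$, this means that $\psi(r)\ge\psi(x)+2W(r)/\Lambda$. Combining this with (3.5), we obtain

$$W(r)=D(r)-4\psi(r)\le W(x)+\frac{2\varrho(x)}\Lambda-\frac8\Lambda W(r).$$

Solving for $W(r)$ proves the lemma. ■

Define the residual $E(x)=(D(x)^2+\Delta(x)^2)^{1/2}$. It is continuous and vanishes exactly on $\Omega$.

**Proposition 3.1.** *Assume* (A1)–(A2) *and* (C1)–(C2). *For $u\in\Omega$, put*

$$M=\max\{\|x^0-u\|,\|u\|\},\qquad V_k=\|x^k-u\|^2+\tfrac1{40}W(x^k)^2.$$

*Then, for all $k\ge0$, we have $\|x^k-u\|\le M$ and*

$$V_{k+1}\le(1-2\kappa\alpha_k)V_k-\frac\kappa{216}E(x^k)^2+2\kappa\alpha_k\langle u,u-x^k\rangle+14\kappa\alpha_k^2M^2. \tag{3.6}$$

*Proof.* Lemma 2.1 gives $\|r^k-u\|\le\|x^k-u\|$ and $\|P_{\mathcal H^k}x^k-u\|\le\|x^k-u\|$. Therefore

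$$\|x^{k+1}-u\|\le(1-\kappa\alpha_k)\|x^k-u\|+\kappa\alpha_k\|u\|, \tag{3.7}$$

and the first claim follows by induction.

Drop the index $k$ and put

$$\bar x=P_{\mathcal H^k}x,\qquad q=\|x-\bar x\|,\qquad A=\|r-z\|,\qquad S=A^2+q^2+4\alpha^2M^2.$$

Note that $\|\bar x\|\le2M$.

*Estimate for the distance.* We use Lemma 2.1, the bound $1-2\alpha\ge1/2$, and $2\alpha Mq\le q^2/8+8\alpha^2M^2$. They give

$$\begin{aligned}\|z-u\|^2&=(1-2\alpha)\|\bar x-u\|^2+2\alpha\langle u,u-\bar x\rangle+\alpha^2\|\bar x\|^2\\&\le(1-2\alpha)\|x-u\|^2-\tfrac38q^2+2\alpha\langle u,u-x\rangle+12\alpha^2M^2.\end{aligned}$$

By (2.1) and $1-\kappa\ge3/8$,

$$\|x^{k+1}-u\|^2\le(1-2\kappa\alpha)\|x-u\|^2-\tfrac38\kappa S+2\kappa\alpha\langle u,u-x\rangle+14\kappa\alpha^2M^2. \tag{3.8}$$

*Estimate for $W$.* The triangle inequality gives

$$2\varrho(x)=\|x-r\|\le A+q+2\alpha M\le\sqrt{3S}. \tag{3.9}$$

In particular, $2\varrho(x)+5A\le6A+q+2\alpha M\le\sqrt{38S}$. Since $\|x^{k+1}-r\|=\kappa A$ and $W$ is $5$-Lipschitz, Lemma 3.2 yields

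$$W(x^{k+1})\le(1-8\kappa)W(x)+\kappa\sqrt{38S}.$$

By convexity of the square,

$$W(x^{k+1})^2\le(1-8\kappa)W(x)^2+5\kappa S. \tag{3.10}$$

Divide (3.10) by $40$ and add it to (3.8). Since $\alpha\le1/4$, we get

$$V_{k+1}\le(1-2\kappa\alpha)V_k-\kappa\Big(\tfrac14S+\tfrac3{16}W(x)^2\Big)+2\kappa\alpha\langle u,u-x\rangle+14\kappa\alpha^2M^2.$$

Finally, Lemma 2.2(i) and (3.9) give $D(x)\le W(x)+8\varrho(x)\le W(x)+\sqrt{48S}$. Hence $D(x)^2\le25W(x)^2+50S$. By (2.3), $\Delta(x)^2\le4S$. Therefore

$$E(x)^2\le25W(x)^2+54S\le216\Big(\tfrac14S+\tfrac3{16}W(x)^2\Big),$$

which proves (3.6). ■

We first record what holds without an error bound.

**Theorem 3.1.** *Assume* (A1)–(A2) *and* (C1)–(C2), *and let $\{x^k\}$ be generated by Algorithm 3.1.*

(i) *If $\alpha_k\equiv0$, then $\{x^k\}$ converges to a point $x^\infty\in\Omega$. If moreover $\Lambda=\sqrt L$, then*

$$\sum_{k=0}^\infty\Big(\operatorname{dist}(x^k,\mathcal C)^2+\Delta(x^k)^2\Big)\le444\,(8+\sqrt L)\operatorname{dist}(x^0,\Omega)^2.$$

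(ii) *If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $x^k\to u^*=P_\Omega(0)$.*

*Proof.* (i) Take $u=P_\Omega x^0$, so that $V_0\le\frac{41}{40}\operatorname{dist}(x^0,\Omega)^2$. Summing (3.6) gives

$$\sum_kE(x^k)^2\le222\,\kappa^{-1}\operatorname{dist}(x^0,\Omega)^2.$$

The bounded sequence $\{x^k\}$ thus has a cluster point $x^\infty\in\Omega$. By (3.7), $\|x^k-x^\infty\|$ is nonincreasing, so $x^k\to x^\infty$.

Lemma 2.2(iv) gives $\operatorname{dist}(x,\mathcal C)\le\|x-p\|+\sqrt L\,\psi(p)$ for every $p$. For $\Lambda=\sqrt L$, this implies $\operatorname{dist}(x,\mathcal C)^2\le2D(x)^2$, and the estimate follows.

(ii) Take $u=u^*$ and fix $\varepsilon>0$. The set

$$\{x\mid\|x-u^*\|\le M,\ \langle u^*,u^*-x\rangle\ge\varepsilon\}$$

is compact. It does not meet $\Omega$, because $u^*=P_\Omega(0)$. Hence $E$ is bounded away from zero on it. Since $\alpha_k\to0$, (3.6) gives

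$$V_{k+1}\le(1-2\kappa\alpha_k)V_k+4\kappa\alpha_k\varepsilon$$

for all large $k$, whether or not $x^k$ belongs to this set. As $\sum_k\alpha_k=\infty$, we obtain $\limsup_kV_k\le2\varepsilon$. ■

The following theorem is our main result.

**Theorem 3.2.** *Assume* (A1)–(A2), (C1) *and the error bound* (1.4). *Let $\{x^k\}$ be generated by Algorithm 3.1, and put*

$$T=222\,(8+\Lambda)\Big(5\omega^2+\frac{\chi^2}{\Lambda^2}\Big).$$

(i) *If $\alpha_k\equiv0$, then*

$$\|x^k-x^\infty\|^2\le5\exp(-k/T)\operatorname{dist}(x^0,\Omega)^2\qquad(k\ge0).$$

(ii) *If $\alpha_k=1/(4+\kappa k)$, then*

$$\|x^k-u^*\|^2\le\frac Tk\max\{\|x^0-u^*\|^2,\|u^*\|^2\}\qquad(k\ge1).$$

*For $\Lambda=\chi/\omega$, one has $T\le12000\,\chi\omega$. Under the Slater condition of Lemma 2.3, with the constants given there, the choice $\Lambda=\sqrt L$ gives $T\le2000\,\omega^2(8+\sqrt L)$.*

*Proof.* Put $\Gamma^2=5\omega^2+\chi^2/\Lambda^2$, so that $T=222\,\Gamma^2/\kappa$. Apply (1.4) at a point $p$ attaining the minimum in $D(x)$. Since $\varrho\le\psi$ and $\Delta$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives

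$$\operatorname{dist}(x,\Omega)\le2\omega\|x-p\|+\chi\psi(p)+\omega\Delta(x)\le\Gamma E(x). \tag{3.11}$$

(i) Let $U_k=\operatorname{dist}(x^k,\Omega)^2+\frac1{40}W(x^k)^2$. Then $U_k\le\frac{41}{40}\operatorname{dist}(x^k,\Omega)^2$. Using (3.6) with $u=P_\Omega x^k$, and then (3.11), we obtain

$$U_{k+1}\le U_k-\frac\kappa{216\,\Gamma^2}\operatorname{dist}(x^k,\Omega)^2\le(1-1/T)U_k.$$

By (3.7), $\|x^\infty-P_\Omega x^k\|\le\operatorname{dist}(x^k,\Omega)$. Hence $\|x^k-x^\infty\|^2\le4U_k$, which proves (i).

(ii) Take $u=u^*$. Since $\langle u^*,u^*-P_\Omega x^k\rangle\le0$, (3.11) gives

$$2\alpha_k\langle u^*,u^*-x^k\rangle\le2\alpha_kM\Gamma E(x^k)\le\frac{E(x^k)^2}{216}+216\,\alpha_k^2\Gamma^2M^2.$$

Put $n=k+4/\kappa$, so that $\kappa\alpha_k=1/n$. As $\Gamma^2\ge5$, (3.6) yields

$$V_{k+1}\le\Big(1-\frac2n\Big)V_k+\frac{TM^2}{n^2}.$$

We have $V_0\le\frac{41}{40}M^2\le\kappa TM^2/4$ and $(n-1)/n^2\le1/(n+1)$. By induction, $V_k\le TM^2/n$, which proves (ii).

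The last two assertions follow by substitution. ■

**Remark 3.1.** The mechanism is easiest to see for the lasso. Let $b=0$, $x\notin\mathcal C$ and $x^+=x-\mu s(x)\xi(x)$ with $\mu>0$. Let $x^\circ$ be the soft thresholding of $x$ at level $\mu as(x)$. The computation leading to (3.2) gives the identity

$$g(x^+)=(\mu-1)g(x)+2g(x^\circ).$$

A projection ($\mu=1$) drops the first term. A reflection ($\mu=2$) keeps it, so the violations of the thresholded points accumulate, as in a Lagrange multiplier update. The accumulated value is carried by the coordinates that oscillate around zero.

**Remark 3.2.** Theorems 3.1 and 3.2 remain true if $\|\cdot\|_1$ is replaced by the sum of the Euclidean norms of $L$ disjoint blocks. They also hold for the nuclear norm on matrices whose smaller dimension is $L$.

Indeed, write $x=J\sigma$, where $\sigma\in\mathbb R^L_+$ lists the block norms or singular values, and $J$ is a linear isometry preserving $g$. Use the subgradient $\xi(x)=J\xi(\sigma)$. Then (2.4) holds, and the map $x\mapsto\sigma$ is nonexpansive (by Mirsky's inequality in the matrix case). This gives Lemma 2.2(i)–(iii). Lemmas 2.2(iv) and 3.1 are transported by $J$, and the remaining proofs are unchanged.

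**Remark 3.3.** There is no such acceleration for general convex constraints. The function $\|x\|_\infty-1$, with signed coordinate vectors as subgradients, also satisfies $\operatorname{dist}(x,\mathcal C)\le\sqrt L\,\varrho(x)$. However, each subgradient step changes only one coordinate. From $(2,\dots,2)$, halving the distance to $\mathcal C$ therefore takes at least $3L/4$ steps, whatever their lengths.

## 4. Example and Lower Bounds

We now show that the factor $L$ really occurs for the earlier algorithms, and that $\sqrt L$ cannot be improved with single cuts.

**Example 4.1** (Two relevant predictors). Fix $\lambda\in[0,1)$. For $L\ge3$ and $K=1$, let

$$\mathcal Fx=2x_1+x_2,\qquad y=5,\qquad t=3a+5b-\frac{a^2}{40},\qquad \sqrt\varphi=\frac{a^2}{100}.$$

The point $u=(2+a/10,\,1-a/5,\,0,\dots,0)$ satisfies $\mathcal Fu=y$, $g(u)\le-a^2/40$ and $\|u\|\le5/2$. Hence Lemma 2.3 applies, with $\omega$ independent of $L$.

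Put $v=(2,1,0,\dots,0)$, so that $\operatorname{ran}\mathcal F^*=\mathbb Rv$. If $\mathcal F(\sigma v)\in\mathcal Q$, then $|\sigma-1|\le a^2/500$, and convexity gives

$$g(\sigma v)\ge\frac{a^2}{40}-(3a+10b)|\sigma-1|>0.$$

Thus $\Omega\cap\mathbb Rv=\emptyset$.

Let $\Pi$ be the orthogonal projection onto $\ker\mathcal F$, and put

$$\pi(x)=\frac{|x_1-2x_2|}{\sqrt5}\le\|\Pi x\|,\qquad \varepsilon_0=\tfrac13\min_\Omega\pi.$$

Setting $x_3,\dots,x_L$ to zero maps $\Omega$ into itself and preserves $\pi$. Hence $\varepsilon_0$ does not depend on $L$, and it is positive by compactness. Also $\varepsilon_0\le\pi(u)<1/2$. Since $\pi$ is $1$-Lipschitz,

$$\pi(x)\le2\varepsilon_0\quad\Longrightarrow\quad\operatorname{dist}(x,\Omega)\ge\varepsilon_0. \tag{4.1}$$

**The inertial algorithm.** By (2.2), Algorithm 3.1 of [11] takes the following form. Start from $x^1=x^0$, as in the experiment of [11], and $d^0=-\tilde\mu_0(I-P_{\mathcal H^0})x^0$. For $k\ge1$, put $w^k=x^k$ if $k$ is even and $w^k=x^k+\theta_k(x^k-x^{k-1})$ if $k$ is odd. Then compute

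$$\begin{aligned}y^k&=(1-\eta_k)\big(w^k-\mu_k(I-P_{\mathcal H^k})x^k\big),\\ d^k&=-\tilde\mu_k(I-P_{\mathcal H^k})y^k+\beta_kd^{k-1},\\ o^k&=(1-\alpha_k)(y^k+d^k),\qquad z^k=P_{\mathcal C^k}o^k,\\ x^{k+1}&=(1-\delta_k)w^k+\delta_kz^k.\end{aligned} \tag{4.2}$$

We have absorbed the constant $\beta$ of [11] into $\beta_k$. We call the parameters *admissible* if $\alpha_k,\eta_k,\delta_k,\mu_k\in(0,1)$, $\tilde\mu_k\in(0,2)$, and

$$0<\theta_k<\frac{1-\delta_{k-1}}{\delta_{k-1}(1+\delta_k)},\qquad 0\le\beta_k\le\alpha_k^2,\qquad \bar\beta:=\sup_k\beta_k<\tfrac12.$$

Every choice allowed in [11] is admissible, since there $\beta_k<1/2$ and $\beta_k\to0$.

**Lemma 4.1.** *In Example 4.1, let $x\in\mathbb R^L$, $\|o\|\le B$, $\mu\in(0,2)$ and $z=o-\mu(I-P_{\mathcal C(x)})o$. Then*

$$\|\Pi z\|^2\le\|\Pi o\|^2+\frac\mu{2-\mu}\cdot\frac{(\sqrt2B+B^2)^2}{a^2L}.$$

*Proof.* Write $\xi=\xi(x)$ and $z=o-\sigma\xi$, where $\sigma=\mu\,\ell_x(o)_+/\|\xi\|^2$. The point $\bar o=o-\Pi o$ lies in $\mathbb Rv$, so $\ell_x(\bar o)\le g(\bar o)\le G:=\sqrt2B+B^2$. Therefore

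$$\begin{aligned}\|\Pi z\|^2\le\|z-\bar o\|^2&=\|\Pi o\|^2-2\sigma\big(\ell_x(o)-\ell_x(\bar o)\big)+\sigma^2\|\xi\|^2\\&\le\|\Pi o\|^2+2\sigma G-\frac{2-\mu}\mu\,\sigma^2\|\xi\|^2.\end{aligned}$$

Maximize over $\sigma$ and use $\|\xi\|^2\ge a^2L$. ■

We also need a bound for (4.2) that is uniform in $L$. Its proof adapts the estimates of [11, Lemmas 3.2 and 3.3], without their boundedness hypotheses.

**Lemma 4.2.** *In Example 4.1, let $\|x^0\|\le\varepsilon_0$ and $X=5/(1-2\bar\beta)$. For admissible parameters, (4.2) satisfies $\|o^k\|\le3X$ for all $k\ge1$. Moreover, $x^{k+1}$ and $w^{k+1}$ lie on the segment $[w^k,z^k]$.*

*Proof.* We show by induction that

$$\|w^k-u\|^2+\delta_k\|w^k-x^k\|^2\le X^2,\qquad \|x^k-u\|\le X,\qquad \|d^{k-1}\|\le\frac{2X}{1-\bar\beta}.$$

This holds for $k=1$. Assume it for some $k$, and drop this index.

*Estimate for $d$.* Put $q=(I-P_{\mathcal H})x$. It is a nonnegative multiple of the outer normal of $\mathcal H$, so $\operatorname{dist}(w-\mu q,\mathcal H)\le\operatorname{dist}(w,\mathcal H)\le X$. Also $\operatorname{dist}(0,\mathcal H)\le\|u\|\le X$. By convexity, $\operatorname{dist}(y^k,\mathcal H)\le X$. Hence

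$$\|d^k\|\le2X+\bar\beta\|d^{k-1}\|\le\frac{2X}{1-\bar\beta}.$$

*Estimate for $o$.* Lemma 2.1 and $2\mu\langle q,x-w\rangle\le\mu^2\|q\|^2+\|w-x\|^2$ give

$$\|w-\mu q-u\|^2\le\|w-u\|^2+\|w-x\|^2-2\mu(1-\mu)\|q\|^2.$$

Let $\tilde y=y^k-\tilde\mu(I-P_{\mathcal H})y^k$, so that $\|\tilde y-u\|\le\|y^k-u\|$. We can write

$$o-u=(1-\alpha)(\tilde y-u)+\alpha j,\qquad j=-u+\frac{(1-\alpha)\beta_k}\alpha\,d^{k-1}.$$

Since $(1-\alpha)\beta_k/\alpha\le1/4$ and $\|u\|\le(\frac12-\bar\beta)X$, we have

$$\|j\|\le\Big(\frac12-\bar\beta\Big)X+\frac X{2(1-\bar\beta)}\le X.$$

With $\vartheta=(1-\alpha)(1-\eta)$, convexity now yields

$$\|z-u\|^2\le\|o-u\|^2\le\vartheta\big(\|w-u\|^2+\|w-x\|^2\big)+(1-\vartheta)X^2.$$

As $\|w-x\|\le2X$, it follows that $\|o\|\le\sqrt5X+\|u\|\le3X$.

*The next iterate.* Put $\vartheta'=1-\delta(1-\vartheta)\ge\vartheta$. Then

$$\|x^{k+1}-u\|^2\le\vartheta'\big(\|w-u\|^2+\delta\|w-x\|^2\big)+(1-\vartheta')X^2\le X^2.$$

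If $k$ is odd, then $w^{k+1}=x^{k+1}$ and the induction step is complete.

If $k$ is even, then $w=x$ and $\|z-u\|\le X$. Moreover, $w^{k+1}=x+\tau(z-x)$ with $\tau=\delta_k(1+\theta_{k+1})$. Admissibility gives $1-\tau>\delta_k\theta_{k+1}\delta_{k+1}>0$, so $w^{k+1}\in[w,z]$ and

$$\delta_{k+1}\|w^{k+1}-x^{k+1}\|^2=\delta_{k+1}\delta_k^2\theta_{k+1}^2\|z-x\|^2\le\tau(1-\tau)\|z-x\|^2.$$

By (2.1), $\|w^{k+1}-u\|^2\le X^2-\tau(1-\tau)\|z-x\|^2$. Adding the last two inequalities completes the induction. ■

We say that a sequence *uses one cut per step* if, for every $k$,

$$x^{k+1}\in\vartheta_kx^k+\mathbb R\,\xi(x^k)+\operatorname{ran}\mathcal F^*\quad\text{for some }\vartheta_k\in[-1,1]. \tag{4.3}$$

This allows arbitrary adaptive step lengths and arbitrary data steps. It includes (1.2) and Algorithm 3.1.

**Theorem 4.1.** *Consider Example 4.1, with the cuts of Section 2 and $\|x^0\|\le\varepsilon_0$. In each of the following cases, there is $c>0$, independent of $L$, such that*

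$$\operatorname{dist}(x^k,\Omega)\ge\varepsilon_0\quad\text{for all }k\le cN.$$

(i) *For (1.2) with either step-size rule, and for (4.2) with admissible parameters, $N=L$. The constant $c$ depends only on $\lambda$ and, for (4.2), on $\bar\beta$.*

(ii) *For any sequence satisfying (4.3) and $\sup_k\|x^k\|\le B$, $N=\sqrt L$. The constant $c$ depends only on $\lambda$ and $B$.*

(iii) *For Algorithm 3.1 with $x^0=0$ and $\alpha_k\equiv0$, $N=\Lambda+L/\Lambda$. The constant $c$ depends only on $\lambda$.*

*Proof.* By (4.1), it suffices to show that $\pi(x^k)\le2\varepsilon_0$ in the stated ranges.

(i) In (4.2), the data steps and the directions $d^k$ lie in $\mathbb Rv$. Hence $\Pi o^k=(1-\alpha_k)(1-\eta_k)\Pi w^k$. Lemmas 4.1 and 4.2 give

$$\max\{\|\Pi x^{k+1}\|^2,\|\Pi w^{k+1}\|^2\}\le\|\Pi w^k\|^2+c_1/L,$$

where $c_1$ depends only on $\lambda$ and $\bar\beta$. Thus $\|\Pi x^k\|^2\le\varepsilon_0^2+c_1k/L\le4\varepsilon_0^2$ for $k\le3\varepsilon_0^2L/c_1$.

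For (1.2), put $o^k=x^k-\gamma_k\nabla f_k(x^k)$. Under either rule, $o^k$ is a relaxed projection of $x^k$ onto $\mathcal H^k$ with parameter in $[0,2]$. Therefore $\Pi o^k=\Pi x^k$ and $\|o^k-u\|\le\|x^0-u\|$, and Lemma 4.1 applies in the same way.

(ii) Let $\sigma_k$ be the coefficient of $\xi(x^k)$ in (4.3). Restricting (4.3) to the coordinates $3,\dots,L$ gives $|\sigma_k|\,a\sqrt{L-2}\le2B$. The seminorm $\pi$ vanishes on $\mathbb Rv$, and $\pi(\xi(x^k))\le\sqrt2+2B$. Hence

$$\pi(x^{k+1})\le\pi(x^k)+\frac{2B(\sqrt2+2B)}{a\sqrt{L-2}}.$$

The claim follows from $\pi(x^0)\le\varepsilon_0$ and $L-2\ge L/3$.

(iii) By (3.7), $\|x^k-u\|\le\|u\|$ and $\|x^k\|\le5$. Up to a vector in $\mathbb Rv$, the point $x^{k+1}$ is a relaxed projection of $x^k$ onto $\mathcal C^k$ with $\mu=2-2\kappa$. Here $\mu/(2-\mu)\le9\Lambda$. Lemma 4.1 therefore proves the claim for $k\le c_2L/\Lambda$, where $c_2$ depends only on $\lambda$.

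Next, suppose that $x^k\in\mathbb Rv$ and $\|x^k\|\le1$. Then $x^k\in\mathcal C$, so $r^k=x^k$. It follows that $x^{k+1}\in\mathbb Rv$ and $\|x^{k+1}-x^k\|\le\kappa\|u\|\le3/\Lambda$. By induction, $\pi(x^k)=0$ for $k\le\Lambda/3$. Taking the longer of the two ranges proves (iii). ■

On this example, Theorem 3.2 gives $T=O(\Lambda+L/\Lambda)$. By (iii), its dependence on both $\Lambda$ and $L$ is sharp at the fixed accuracy $\varepsilon_0$. In particular, the order $\sqrt L$ is attained exactly when $\kappa\asymp L^{-1/2}$.

**Remark 4.1.** The lower bound for (4.2) is not an artifact of the convention $\operatorname{sgn}0=1$. Suppose that $x^0$ has no zero coordinate. Each coordinate of $x^{k+1}$ and of $w^{k+1}$ is an affine function of $\delta_k$ that equals the corresponding coordinate of $w^k$ at $\delta_k=0$. Excluding finitely many values of $\delta_k$ at each step therefore keeps all coordinates nonzero. Along such a run, the subgradient is unique.

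## 5. Conclusion

We have determined the worst-case dimension dependence of single-cut methods with bounded iterates for the elastic net SFP under a Slater condition. Projecting onto the cut can require order $L$ iterations, and the alternated inertia and conjugate-gradient-type direction of [11] do not prevent this (Theorem 4.1). Reflecting in the same cut, with a data weight of order $L^{-1/2}$, attains the optimal order $\sqrt L$. Under the general error bound (1.4), a suitable weight replaces the classical factor $\chi^2$ by $\chi\omega$ (Theorem 3.2).

These are worst-case statements, and we have not optimized the numerical constants. They predict a gain when $\chi$ is much larger than $\omega$, and they are compatible with fast convergence of the earlier methods on well-conditioned instances.
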